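# Global Convergence of Non-Quasi-Newton Methods with Nearly Singular Updates and Non-Monotone Line Search on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for the Broyden and non-quasi-Newton families with inexact line search keep the update parameter $\varphi_k$ a fixed fraction away from the value $\varphi_k^*$ at which the update is singular. We remove this safeguard. For a convex function with Lipschitz gradient and bounded level set, and a non-monotone line search with accumulated decrease, we prove global convergence for all $\varphi_k\in(\varphi_k^*,1-\delta]$, where $\delta>0$ is fixed. Neither end of this range can be relaxed. For uniformly convex functions with condition number $\kappa$, a finite-memory search with the Wolfe curvature condition, and $\varphi_k\le(1-\delta)/\kappa$, we give an explicit linear rate that does not deteriorate as $\varphi_k$ approaches $\varphi_k^*$. On the whole range, convergence is R-superlinear if the Hessian is continuous and positive definite near the minimizer and the search is asymptotically exact.

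**Keywords** Broyden class; non-quasi-Newton family; negative parameter; non-monotone line search; global convergence; unconstrained optimization

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f\in C^1$ has gradient $g$, and iterations of the form

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-H_kg_k,\qquad H_k=B_k^{-1},\qquad \lambda_k>0 .$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $a_k=-g_k^Ts_k$. Following Yuan and Byrd [2], Chen and Jiao [3,4] studied the non-quasi-Newton family

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{Q_k}{(y_k^Ts_k)^2}y_ky_k^T+\varphi_kV_kV_k^T, \tag{2}$$

where $t_k\in[0,1]$ and

$$Q_k=t_ky_k^Ts_k+2(1-t_k)R_k,\qquad R_k=f_{k+1}-f_k+a_k,$$

$$V_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$

For $t_k=1$ this is the Broyden class, with BFGS at $\varphi_k=0$ and DFP at $\varphi_k=1$. When $y_k^Ts_k>0$ and $Q_k>0$, the update preserves positive definiteness exactly when

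$$\varphi_k>\varphi_k^*=\frac1{1-\mu_k},\qquad \mu_k=\frac{s_k^TB_ks_k\;y_k^TH_ky_k}{(y_k^Ts_k)^2}\ge1 . \tag{3}$$

We put $\varphi_k^*=-\infty$ if $\mu_k=1$.

With exact line searches the Broyden iterates do not depend on $\varphi_k$ (Dixon [5]). With Wolfe searches, Powell [6] proved global convergence of BFGS on convex functions, and Byrd, Nocedal and Yuan [7] treated $\varphi_k\in[0,1-\delta]$. Zhang and Tewarson [8] admitted negative parameters, and Byrd, Liu and Nocedal [9] worked with the range

$$(1-\nu)\varphi_k^*\le\varphi_k\le1-\delta,\qquad \nu,\delta\in(0,1). \tag{4}$$

The theory was carried over to the family (2) in [3,4], and to non-monotone searches by Xu [10] for the Broyden class and by Liu [1] for (2). The last result assumes that $f$ is $C^2$ and uniformly convex. Its statement, [1, Theorem 3.1], refers only to (3), but its proof uses both bounds in (4). Recently, Liu, Wang, Wen, Yuan and Zhang [11] showed that DFP can fail on uniformly convex functions, so $\delta=0$ is impossible.

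The lower bound in (4) serves to keep the determinant of $B_k$ from collapsing. We show that it is unnecessary, and work with

$$\varphi_k^*<\varphi_k\le1-\delta,\qquad\delta\in(0,1). \tag{5}$$

Theorem 3.1 proves global convergence under (5) for convex functions with Lipschitz gradient and bounded level set. Uniform convexity and second derivatives are not required, and $t_k\in[0,1]$ is arbitrary. To our knowledge the range (5) is new even for the Broyden class with the ordinary Wolfe search on uniformly convex functions.

Under uniform convexity, with the Wolfe curvature condition, finite memory and $\varphi_k\le(1-\delta)/\kappa$, Theorem 3.2 gives an explicit linear rate. Such rates were obtained for BFGS by Jin, Jiang and Mokhtari [12] and by Ding, Jin, Yang and Zhou [13]. For $t_k=1$ our rate is weaker than theirs by a logarithmic factor in $\kappa$. However, it covers all admissible negative parameters and does not involve $\det B_0$. Theorem 3.3 gives asymptotic rates under (5) when the Hessian is continuous and positive definite near the minimizer.

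The proofs build on the trace and determinant technique of [6,7,14]. The new step is to replace $\det B_k$ by $(g_k^TH_kg_k)\det B_k$. Whatever a nearly singular update removes from the second factor, it restores to the first. The $H_k$-norm of the vector $v_k$ used below also appears in the analysis of DFP in [11].

Non-monotone searches go back to Grippo, Lampariello and Lucidi [15]. As in [1], we use a rule with accumulated decrease, of the type due to Toint [16].

**Algorithm 1**

Step 1. Choose $x_0$, a symmetric positive definite $B_0$, constants $0<\varepsilon_1\le\varepsilon_2<1$ and $p<1$, and a memory $M_0\in\{0,1,\dots,\infty\}$. Set $k=0$.

Step 2. Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$ and $\ell(k)=\max\{k-M_0,0\}$.

Step 3. Find $\lambda_k>0$ such that, for some integer $h(k)\in[\ell(k),k]$,

$$f_{h(k)}-f_{k+1}\ge\varepsilon_1\sum_{j=h(k)}^ka_j, \tag{6}$$

and

$$g_{k+1}^Td_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^p\}\,g_k^Td_k. \tag{7}$$

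Step 4. Choose $t_k\in[0,1]$ and $\varphi_k$ satisfying (5), and compute $B_{k+1}$ from (2). Increase $k$ and return to Step 2.

Conditions (6) and (7) are the properties of the search used in [1]. Every Wolfe step satisfies them, and $M_0=0$, $p=0$ gives exactly the Wolfe conditions. We assume throughout that the algorithm does not stop.

## 2 Preliminary assumptions and lemmas

**Assumption 1.** The level set $D=\{x\mid f(x)\le f_0\}$ is bounded, and $f$ is convex with Lipschitz gradient on an open convex set $\mathcal O\supset D$.

Then $f$ attains its minimum $f^*$ at some $x^*\in D$, and Wolfe steps exist along descent directions. Put $R(x,x')=f(x')-f(x)-g(x)^T(x'-x)$. There is $L>0$ such that

$$R(x,x')\ge\frac{\|g(x')-g(x)\|^2}{2L},\qquad x,x'\in D. \tag{8}$$

Indeed, let $L$ be a Lipschitz constant of $g$ on $\mathcal O$, large enough that $w=x'-y/L\in\mathcal O$ for all $x,x'\in D$, where $y=g(x')-g(x)$. Then

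$$f(x)+g(x)^T(w-x)\le f(w)\le f(x')-g(x')^Ty/L+\|y\|^2/(2L),$$

which is (8). If $\mathcal O=R^n$, any Lipschitz constant will do.

The next assumption is used only for rates.

**Assumption 2.** There is $m>0$ such that

$$R(x,x')\ge\tfrac m2\|x'-x\|^2,\qquad x,x'\in D. \tag{9}$$

We write $\kappa=L/m\ge1$. The hypotheses of [1], where $D$ is tacitly convex, imply both assumptions.

Define

$$\gamma_k=g_k^TH_kg_k,\qquad \zeta_k=\frac{a_k^2}{Q_k},\qquad u_k=\frac{\sqrt{Q_k}}{y_k^Ts_k}\,y_k,\qquad v_k=g_k+\sqrt{\zeta_k}\,u_k,$$

$$\nu_k=1+\varphi_k(\mu_k-1),\qquad \varphi_k^-=\max\{-\varphi_k,0\},\qquad \Delta_k=\gamma_k\det B_k .$$

Condition (3) says $\nu_k>0$, whereas the lower bound in (4) says $\nu_k\ge\nu$. From $B_ks_k=-\lambda_kg_k$ and $a_k=\lambda_k\gamma_k$ one checks that

$$u_k^Ts_k=\sqrt{Q_k},\quad v_k^Ts_k=v_k^TH_kg_k=0,\quad v_k^TH_kv_k=(\mu_k-1)\gamma_k,\quad V_k=v_k/\sqrt{\gamma_k}.$$

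Both $g_k$ and $g_{k+1}$ differ from $v_k$ by a multiple of $u_k$. The update and its trace are

$$B_{k+1}=B_k-\frac{g_kg_k^T}{\gamma_k}+\varphi_k\frac{v_kv_k^T}{\gamma_k}+u_ku_k^T, \tag{10}$$

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k+\|u_k\|^2-\frac{\|g_k\|^2-\varphi_k\|v_k\|^2}{\gamma_k}. \tag{11}$$

In proofs concerning a single step we omit the index $k$.

**Lemma 2.1.** Let $B_k\succ0$, $y_k^Ts_k>0$, $Q_k>0$ and $\varphi_k>\varphi_k^*$. Then $B_{k+1}\succ0$, $B_{k+1}s_k=\sqrt{Q_k}\,u_k$, and

$$\det B_{k+1}=\frac{\nu_k\gamma_k}{\zeta_k}\det B_k, \tag{12}$$

$$\frac{\Delta_k}{\Delta_{k+1}}\le\zeta_k\Big(\frac1{\gamma_{k+1}}+\frac{\varphi_k^-}{\gamma_k}\Big). \tag{13}$$

**Proof.** Let $E=B_{k+1}-uu^T$. By (10), $Es=0$, which gives the formula for $B_{k+1}s$. The matrix $H^{1/2}EH^{1/2}$ annihilates $H^{1/2}g$. On the orthogonal complement of this vector it is positive definite with determinant $\nu_k$. The component of $H^{1/2}u$ along the null direction has square $(u^THg)^2/\gamma=\gamma/\zeta$. This proves (12) and $B_{k+1}\succ0$.

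By (12), $\Delta_k/\Delta_{k+1}=\zeta/(\nu_k\gamma_{k+1})$, so (13) holds if $\nu_k\ge1$. Suppose $\nu_k<1$. Then $\varphi<0$ and $\bar\gamma=v^THv>0$. Put

$$w=Hv-\frac{u^THv}{\sqrt Q}\,s .$$

Since $u^Tw=0$, $v^Ts=0$ and $Es=0$, we have

$$g_{k+1}^Tw=v^Tw=\bar\gamma,\qquad w^TB_{k+1}w=v^THEHv=\nu_k\bar\gamma .$$

The Cauchy–Schwarz inequality gives $\gamma_{k+1}\ge(g_{k+1}^Tw)^2/w^TB_{k+1}w=\bar\gamma/\nu_k$. Hence

$$\frac1{\nu_k\gamma_{k+1}}=\frac1{\gamma_{k+1}}+\frac{1-\nu_k}{\nu_k\gamma_{k+1}}\le\frac1{\gamma_{k+1}}+\frac{1-\nu_k}{\bar\gamma}=\frac1{\gamma_{k+1}}+\frac{\varphi^-}{\gamma}.\qquad\square$$

**Lemma 2.2.** Under Assumption 1, Algorithm 1 is well defined, $x_k\in D$ for all $k$, and

$$\|y_k\|^2\le Ly_k^Ts_k,\qquad \|y_k\|^2/L\le Q_k\le2y_k^Ts_k,\qquad\|u_k\|^2\le2L. \tag{14}$$

**Proof.** Suppose that $B_k\succ0$ and $x_0,\dots,x_k\in D$. Then $a_k>0$, so (6) gives $x_{k+1}\in D$ and (7) gives $y^Ts>0$. Now $y^Ts=R(x_k,x_{k+1})+R(x_{k+1},x_k)$. By (8), both $y^Ts$ and $2R_k$ lie in $[\|y\|^2/L,\,2y^Ts]$, and hence so does $Q$. This proves (14) and $Q>0$. Lemma 2.1 completes the induction. $\square$

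**Lemma 2.3.** Under Assumption 1, $\sum_k a_k\le(f_0-f^*)/\varepsilon_1$ and $\{f_k\}$ converges. Moreover, $\{\zeta_k\}$ is bounded and $\zeta_k\|u_k\|^2\to0$.

**Proof.** Starting at an index $N$, apply the map $i\mapsto h(i-1)$ repeatedly. This gives a strictly decreasing chain that ends at $0$. Adding (6) along the chain shows that each of its members $i$ satisfies

$$f_i-f_N\ge\varepsilon_1\sum_{j=i}^{N-1}a_j. \tag{15}$$

Taking $i=0$ bounds $\sum a_k$. Convexity gives $f_k-f_{k+1}\le a_k$, so $f_k+\sum_{j<k}a_j$ is nondecreasing and bounded. Thus $f_k$ converges.

By (7), $y^Ts\ge\min\{1-\varepsilon_2,\|s\|^p\}\,a$. By (14), $Q\ge(y^Ts)^2/(L\|s\|^2)$. Therefore

$$\zeta\le L\max\Big\{\frac{\|s\|^2}{(1-\varepsilon_2)^2},\ \|s\|^{2-2p}\Big\},\qquad 
\zeta\|u\|^2=\frac{a^2\|y\|^2}{(y^Ts)^2}\le L\max\Big\{\frac a{1-\varepsilon_2},\ a\|s\|^{-p}\Big\}.$$

The first expression is bounded because $D$ is bounded and $p<1$. For the second, note that $a\|s\|^{-p}$ is at most $a(\operatorname{diam}D)^{-p}$ if $p\le0$, and at most $a^{1-p}\|g\|^p$ if $0<p<1$. Since $a_k\to0$, it tends to zero. $\square$

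The remaining two lemmas are needed only for rates. Put

$$T_k=\sum_{j\ge k}a_j,\qquad S_k=T_{\ell(k)}-T_{k+1}.$$

**Lemma 2.4.** Under Assumption 1,

$$R_k\le S_k,\qquad \varepsilon_1T_{\ell(k)}\le f_k-f^*+S_k. \tag{16}$$

**Proof.** For $i\le k$, convexity gives $f_i-f_k\le\sum_{j=i}^{k-1}a_j$. Hence $R_k\le f_{h(k)}-f_k+a_k\le S_k$.

Let $N>k$, and let $i$ be the largest member of the chain from $N$ that does not exceed $k$. Then $i\ge\ell(k)$, and (15) gives

$$\varepsilon_1\sum_{j=i}^{N-1}a_j\le f_k-f^*+\sum_{j=i}^{k-1}a_j .$$

Adding the terms with $\ell(k)\le j<i$, we get $\varepsilon_1\sum_{j=\ell(k)}^{N-1}a_j\le f_k-f^*+S_k$. Let $N\to\infty$. $\square$

A single update can make $\Delta_k$ arbitrarily small if $v_k$ is close to zero. For a uniform rate we therefore use a shifted determinant. Under Assumption 2, set

$$\theta=10^{-3},\qquad K=\frac L\delta,\qquad\Gamma=\frac K{\theta m}=\frac{1000\kappa}{\delta},$$

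$$W_k=B_k+\theta mI+K\frac{g_kg_k^T}{\|g_k\|^2},\qquad b_k=\frac{\|g_k\|^2+\varphi_k^-\|v_k\|^2}{K\gamma_k}.$$

Call the index $k$ *idle* if $K\zeta_k\le\theta\|g_k\|^2$ and $\|y_k\|\le\|g_k\|$. Otherwise call it *active*.

**Lemma 2.5.** Suppose that Assumptions 1 and 2 hold and that $\varphi_k^*<\varphi_k\le(1-\delta)/\kappa$. Then

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L(2-b_k), \tag{17}$$

$$\frac{\det W_k}{\det W_{k+1}}\le\begin{cases}16\theta\,(1+b_k)^2,&k\text{ idle},\\ \Gamma^2(1+b_k)^2,&k\text{ active}.\end{cases} \tag{18}$$

**Proof.** By (9), both $y^Ts$ and $Q$ are at least $m\|s\|^2$. Since $g-v$ is parallel to $y$ and $v\perp s$, we have $\|g\|\ge\|v\|\cos\angle(y,s)$. Also $\cos^2\angle(y,s)\ge1/\kappa$ by (14). Thus $\|v\|^2\le\kappa\|g\|^2$, and for either sign of $\varphi$,

$$\|g\|^2-\varphi\|v\|^2\ge\delta(\|g\|^2+\varphi^-\|v\|^2).$$

Now (17) follows from (11) and (14).

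Put

$$c_1=\frac K{\|g\|^2}+\frac1\gamma,\qquad c_2=\frac{\varphi^-}\gamma,\qquad c_3=\frac K{\|g_{k+1}\|^2},$$

so that $c_1\|g\|^2+c_2\|v\|^2=K(1+b)$. Let $C=B-gg^T/\gamma-c_2vv^T$. As in Lemma 2.1, $C\succeq0$ and $Cs=0$. With $X=C+\theta mI$ we have

$$W_k=X+c_1gg^T+c_2vv^T,\qquad W_{k+1}\succeq X+uu^T+c_3g_{k+1}g_{k+1}^T .$$

Write $|w|^2=w^TX^{-1}w$, and let $\Omega=|u|^2|v|^2-(u^TX^{-1}v)^2$ be the Gram determinant of $(u,v)$. The pairs $(g,v)$ and $(u,g_{k+1})$ have Gram determinants $\zeta\Omega$ and $\Omega$. Hence

$$\frac{\det W_k}{\det X}=1+c_1|g|^2+c_2|v|^2+c_1c_2\zeta\Omega,\qquad
\frac{\det W_{k+1}}{\det X}\ge1+|u|^2+c_3\Omega .$$

Since $X\succeq\theta mI$, the first ratio is at most

$$(1+c_1|g|^2)(1+c_2|v|^2)\le\big(1+\tfrac12\Gamma(1+b)\big)^2\le\Gamma^2(1+b)^2 .$$

This proves the bound for active $k$.

Now let $k$ be idle. For every real $r$,

$$Q=\big(s^T(u-rv)\big)^2\le s^TXs\,|u-rv|^2=\theta m\|s\|^2|u-rv|^2\le\theta Q\,|u-rv|^2 .$$

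Taking $r=0$ gives $1\le\theta|u|^2$. Minimizing over $r$ gives $|v|^2\le\theta\Omega$. Together with $|g|^2\le2|v|^2+2\zeta|u|^2$, these yield

$$\frac{\det W_k}{\det X}\le(\theta+c_1\zeta)\big(2|u|^2+(2c_1+c_2)\Omega\big).$$

Idleness gives $c_1\zeta\le\theta(1+b)$. It also gives $\|v-g\|^2\le2L\zeta\le2\theta\|g\|^2$, so that $\|v\|^2\ge\|g\|^2/2$, and $\|g_{k+1}\|\le2\|g\|$. Therefore

$$2c_1+c_2\le\frac{2K(1+b)}{\|g\|^2}\le8(1+b)c_3 .$$

It follows that $\det W_k/\det W_{k+1}\le2\theta(1+b)\cdot8(1+b)$. $\square$

## 3 Global convergence

We first prove the main theorem, then derive rates, and end with examples that delimit the results.

**Theorem 3.1.** Suppose that Assumption 1 holds. Let $\{x_k\}$ be generated by Algorithm 1, with any $t_k\in[0,1]$ and any $\varphi_k\in(\varphi_k^*,1-\delta]$. Then

$$\lim_{k\to\infty}f(x_k)=f^*,\qquad\lim_{k\to\infty}\|g_k\|=0 .$$

**Proof.** Suppose that $\|g_k\|\ge c>0$ for all $k$. By Lemma 2.3, $\|v_k-g_k\|^2=\zeta_k\|u_k\|^2\to0$, so $\|v_k\|/\|g_k\|\to1$. Considering the two signs of $\varphi_k$ separately, we get for all large $k$

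$$\|g_k\|^2-\varphi_k\|v_k\|^2\ge\tfrac12\delta c^2(1+\varphi_k^-).$$

Put $A_k=1+\sum_{j\le k}\|u_j\|^2$, which is $O(k)$ by (14). Summing (11), we find a constant $C_0$ such that

$$\operatorname{tr}B_{k+1}+\sum_{j\le k}\frac{1+\varphi_j^-}{\gamma_j}\le C_0A_k\qquad\text{for all }k .$$

In particular, $\Delta_k\le\|g_k\|^2(\operatorname{tr}B_k)^{n-1}=O(k^{n-1})$.

Let $Z_k=(\prod_{j<k}\zeta_j)^{1/k}$. By (13) and the inequality of arithmetic and geometric means,

$$\frac{\Delta_0}{\Delta_k}\le Z_k^k\prod_{j<k}\Big(\frac1{\gamma_{j+1}}+\frac{\varphi_j^-}{\gamma_j}\Big)\le\Big(\frac{C_0Z_kA_k}{k}\Big)^k .$$

Taking $k$-th roots gives $\liminf Z_kA_k/k>0$. Both $Z_k$ and $A_k/k$ are bounded, so both are bounded away from zero for large $k$.

Choose $\eta>0$ with $A_k\ge3\eta k$ for large $k$. Since $\|u_j\|^2\le2L$, the set $J=\{j\mid\|u_j\|^2\ge\eta\}$ has positive lower density. By Lemma 2.3, $\zeta_j\to0$ along $J$, and the whole sequence $\{\zeta_j\}$ is bounded. Hence $Z_k\to0$, a contradiction.

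Thus $\liminf\|g_k\|=0$. Convexity gives $f_k-f^*\le\|g_k\|\operatorname{diam}D$, and $f_k$ converges by Lemma 2.3, so $f_k\to f^*$. Finally, (8) gives $\|g_k\|^2\le2L(f_k-f^*)\to0$. $\square$

For example, take $t_k=1$ and apply the SR1 update when $y_k^TH_ky_k<y_k^Ts_k$ and the BFGS update otherwise (see Al-Baali [17]). In the first case $s_k^TB_ks_k/y_k^Ts_k>\mu_k$, so the SR1 parameter $(1-s_k^TB_ks_k/y_k^Ts_k)^{-1}$ lies in $(\varphi_k^*,0)$. Theorem 3.1 therefore covers this switching method without any skipping or clipping.

**Theorem 3.2.** Suppose that Assumptions 1 and 2 hold, $p=0$, $M_0<\infty$, and $\varphi_k^*<\varphi_k\le(1-\delta)/\kappa$ for all $k$. Put

$$\Gamma=\frac{1000\kappa}{\delta},\qquad\tau=\max\{\inf_kt_k,\ \kappa^{-1/2}\},\qquad k_*=1+n\ln\Gamma+\frac{\operatorname{tr}B_0}{L}.$$

Then for all $k$,

$$f_k-f^*\le\frac{f_0-f^*}{\varepsilon_1}\exp\Big(-\frac{\varepsilon_1(1-\varepsilon_2)\tau}{3(M_0+1)}\cdot\frac{k-k_*}{\Gamma\ln\Gamma}\Big). \tag{19}$$

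**Proof.** Let $N_k$ be the number of active indices below $k$. Take logarithms in (18) and sum, using $2\ln(1+b)\le1+b$ and $\ln(16\theta)<-4$:

$$\ln\det W_0-\ln\det W_k\le k+\sum_{j<k}b_j-4(k-N_k)+2N_k\ln\Gamma .$$

We have $\ln\det(W_0/K)\ge-n\ln\Gamma$ and

$$\ln\det(W_k/K)\le\operatorname{tr}W_k/K-n\le1+\operatorname{tr}B_k/L .$$

By (17), $\sum_{j<k}b_j+\operatorname{tr}B_k/L\le\operatorname{tr}B_0/L+2k$. Combining these estimates gives

$$k-k_*\le(4+2\ln\Gamma)N_k\le3N_k\ln\Gamma . \tag{20}$$

We next show that each active index reduces $T_k$. We have $Q_j\ge t_jy_j^Ts_j$. Also $Q_j\ge m\|s_j\|^2$ and $Q_j\ge\|y_j\|^2/L$, so $Q_j\ge\kappa^{-1/2}y_j^Ts_j$. With (7) this gives $Q_j\ge\tau(1-\varepsilon_2)a_j$, that is,

$$a_j\ge\tau(1-\varepsilon_2)\zeta_j .$$

By (9), $\|g_j\|^2\ge2m(f_j-f^*)$. Put $c=2\tau(1-\varepsilon_2)/\Gamma$, so that $c\le1/\kappa$, and let $j$ be active. There are two cases.

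(1) If $K\zeta_j>\theta\|g_j\|^2$, then $S_j\ge a_j\ge c(f_j-f^*)$.

(2) If $\|y_j\|>\|g_j\|$, then (16) and (8) give $S_j\ge R_j\ge\|g_j\|^2/(2L)\ge c(f_j-f^*)$.

In both cases (16) gives $\varepsilon_1T_{\ell(j)}\le2S_j/c$, and so

$$T_{j+1}\le(1-\varepsilon_1c/2)\,T_{\ell(j)}. \tag{21}$$

At least $N_k/(M_0+1)$ active indices below $k$ lie in one residue class modulo $M_0+1$. Their intervals $[\ell(j),j]$ are disjoint, and $\{T_j\}$ is decreasing. Hence

$$T_k\le T_0\exp\Big(-\frac{\varepsilon_1cN_k}{2(M_0+1)}\Big).$$

By Lemma 2.3, $T_0\le(f_0-f^*)/\varepsilon_1$. By Theorem 3.1 and $f_j-f_{j+1}\le a_j$, we have $f_k-f^*\le T_k$. Now (20) gives (19). $\square$

For $t_k=1$ and fixed $\delta$ and search constants, (19) shows that relative accuracy $\epsilon\le1/2$ is reached in

$$O\big(\operatorname{tr}B_0/L+n\ln(2\kappa)+\kappa\ln(2\kappa)\ln(1/\epsilon)\big)$$

iterations. Neither $\inf_k\nu_k$ nor the smallest eigenvalue of $B_0$ enters this bound.

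We now return to the whole range (5). Part (ii) below perturbs the classical conjugacy argument. For asymptotically exact searches with nonnegative parameters, compare Stoer [18].

**Theorem 3.3.** In the setting of Theorem 3.1, suppose that $f$ is $C^2$ near $x^*$ and that $\nabla^2f(x^*)$ is positive definite. Then $x_k\to x^*$, and the following hold.

(i) If $p=0$ and $M_0<\infty$, then $\limsup(f_k-f^*)^{1/k}\le q$, where $q<1$ depends only on $\varepsilon_1,\varepsilon_2,M_0$ and $\delta$.

(ii) If $g_{k+1}^Ts_k/g_k^Ts_k\to0$, then $\|x_k-x^*\|^{1/k}\to0$.

**Proof.** The minimizer is unique, so Theorem 3.1 gives $x_k\to x^*$. A linear change of variables preserves (2), (5), (6), the hypothesis of (ii), and (7) with $p=0$. We do not use (7) again in (ii). So we may assume that $\nabla^2f(x^*)=I$.

On a small ball around $x^*$, (8) and (9) hold with constants $m<1<L$ such that $\kappa=1+\delta/2$. Moreover, $1-\delta\le(1-\delta/2)/\kappa$. The proofs of Lemma 2.5 and of (21) use (8) and (9) only for pairs taken from $\{x_k,x_{k+1},x^*\}$. They therefore apply from some index $k_1$ on, with these constants and with $\delta/2$ in place of $\delta$.

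For (i), repeat the summation in the proof of Theorem 3.2 from $k_1$. The active indices have lower density at least $1/(3\ln\Gamma)$, where now $\Gamma=2000(1+\delta/2)/\delta$. Since $\tau\ge(1+\delta/2)^{-1/2}$, (21) gives the claim.

For (ii), put $e_k=s_k/\|s_k\|$. We have $y_k=s_k+o(\|s_k\|)$ and $Q_k=(1+o(1))\|s_k\|^2$. Also $g_{k+1}=v_k+(g_{k+1}^Ts_k/y_k^Ts_k)y_k$. Hence

$$u_k=e_k+o(1),\qquad v_k=g_k-(g_k^Te_k)e_k+o(\|g_k\|),\qquad g_{k+1}=v_k+o(\|g_k\|). \tag{22}$$

In particular, $\limsup\|g_{k+1}\|/\|g_k\|\le1$.

Fix $\eta\in(0,1)$ and divide the indices from $k_1$ on into consecutive blocks of length $n$. Call a block *slow* if all its indices satisfy $b_j\le8n$ and $\|g_{j+1}\|\ge\eta\|g_j\|$. We claim that only finitely many blocks are slow.

Otherwise, let $k\to\infty$ through the first indices of slow blocks. Within these blocks, $\|g_j\|^2/\gamma_j$ and $|\varphi_j|\|v_j\|^2/\gamma_j$ are bounded, and $\|g_j\|=O(\|v_j\|)$. We show by induction on $j=k,\dots,k+n$ that

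$$B_je_i=e_i+o(1),\qquad g_j^Te_i=o(\|g_j\|)\qquad(k\le i<j). \tag{23}$$

This is vacuous for $j=k$. Suppose that it holds for some $j<k+n$. Since $B_je_j=g_j(g_j^Te_j)/\gamma_j$, we get for $k\le i<j$

$$e_j^Te_i=e_j^TB_je_i+o(1)=\frac{(g_j^Te_j)(g_j^Te_i)}{\gamma_j}+o(1)=o(1).$$

By (22), $u_j^Te_i=o(1)$ and $v_j^Te_i=o(\|v_j\|)$. Then (10) gives $B_{j+1}e_i=B_je_i+o(1)$. Lemma 2.1 gives $B_{j+1}e_j=e_j+o(1)$. Finally, (22) and $v_j^Te_j=0$ give $g_{j+1}^Te_i=o(\|g_{j+1}\|)$ for $k\le i\le j$. This completes the induction.

It follows that the $n+1$ unit vectors $e_k,\dots,e_{k+n-1},\,g_{k+n}/\|g_{k+n}\|$ are asymptotically orthogonal in $R^n$. This is impossible, which proves the claim.

By (17), the sum of the $b_j$ over the first $N$ blocks is at most $2nN+O(1)$. So at most $N/4+O(1)$ of these blocks contain an index with $b_j>8n$. For large $N$, at least $N/2$ of them therefore contain a step with $\|g_{j+1}\|<\eta\|g_j\|$. Hence $\limsup\|g_k\|^{1/k}\le\eta^{1/(2n)}$. Since $\eta$ is arbitrary and $\|x_k-x^*\|=O(\|g_k\|)$, (ii) follows. $\square$

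The range in Theorem 3.1 cannot be enlarged at either end. At $\varphi_k=\varphi_k^*$ the matrix $B_{k+1}$ is singular. At the other end, [11, Theorem 1] gives, for every $n\ge2$ and $\varepsilon_1<\varepsilon_2$, a $C^2$ function with Hessian between $\frac12I$ and $\frac32I$ on which DFP ($t_k=\varphi_k=1$) takes strong Wolfe steps and $\|g_k\|\to1$.

Two examples show the role of the line search. In both, $f(x)=\frac12\|x\|^2$ on $R^2$, $p=0$ and $\varepsilon_1<1/2$. Here $y_k=s_k$ and $Q_k=\|s_k\|^2$, so $B_{k+1}s_k=s_k$. If $x_k$ is not an eigenvector of $B_k$, then $v_k\ne0$, and every $\nu_k\in(0,1]$ is attained by some $\varphi_k\in(\varphi_k^*,0]$. If $B_k=\operatorname{diag}(1,\beta)$ and $x_k=(\xi_1,\xi_2)$ in an orthonormal basis, then by (12) the other eigenvalue of $B_{k+1}$ is

$$\nu_k\,\frac{\beta^2\xi_1^2+\xi_2^2}{\beta\xi_1^2+\xi_2^2}. \tag{24}$$

**Example 3.1.** The accumulated decrease in (6) cannot be replaced by the maximum rule of [15], even in its one-step form

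$$f_{k+1}\le\max\{f_k,f_{k-1}\}-\varepsilon_1a_k\qquad(f_{-1}=f_0).$$

Fix $\sigma\in(0,\varepsilon_2)$. Suppose that $k$ is even, $\|x_k\|\le1$, and $x_k$ is not an eigenvector of $B_k$. In a suitable orthonormal basis whose first vector points along $-d_k$, we have $x_k=(\alpha,c_k)$ with $\alpha,c_k>0$. We start with $\|x_0\|=1$ and with $B_0$ so close to $I$ that $c_0\le1/16$.

Take $x_{k+1}=(\sigma\alpha,c_k)$, which is a Wolfe step. Choose $\varphi_k\in(\varphi_k^*,0]$ so that $B_{k+1}=\operatorname{diag}(1,\beta)$ with $\beta$ small. As $\beta\to0$, the unit vector $w$ along $d_{k+1}$ tends to $(0,-1)$, and $\hat c=-x_{k+1}^Tw$ tends to $c_k$. Put $x_{k+2}=x_{k+1}+rw$, where $r$ is the positive root of

$$r^2-2(1-\varepsilon_1)\hat c\,r=(1-\sigma^2)\alpha^2 .$$

Then $f_{k+2}=f_k-\varepsilon_1a_{k+1}$, and $r>\hat c$ gives (7). Since $r\le2$ and $a_{k+1}=r\hat c$, we have $f_{k+2}\ge f_k-2c_k$ for small $\beta$.

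Take $\varphi_{k+1}=0$. By (24), the eigenvalue of $B_{k+2}$ on $w^\perp$ is below $1$ and tends to $1$ as $\beta\to0$. For small $\beta$, $x_{k+2}$ has nonzero components along both $w$ and $w^\perp$. So it is not an eigenvector of $B_{k+2}$, and we can arrange $c_{k+2}\le c_k/2$. Repeating the construction gives $f_k\ge\frac12-4c_0\ge\frac14$ for all even $k$. Since $\|x_{k+1}\|\ge\sigma\|x_k\|$, the gradients stay away from zero.

**Example 3.2.** Unit steps do not give superlinear convergence, even under (4). Let $0<\beta<1$, $B_k=\operatorname{diag}(1,\beta)$ and $\xi_2^2=\beta\xi_1^2>0$. Take $\lambda_k=1$ and $\nu_k=2\beta/(1+\beta)$. By (24), $B_{k+1}$ again has eigenvalues $1$ and $\beta$. The point $x_{k+1}=(0,(1-1/\beta)\xi_2)$ has components along $s_k$ and $s_k^\perp$ whose squares are in the ratio $1:\beta$. The configuration therefore repeats, and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{1-\beta}{\sqrt{\beta(1+\beta)}}\qquad\text{for all }k .$$

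As $\beta\to1$, we have $\nu_k\to1$, $(f_k-f_{k+1})/a_k\to1/2$ and $g_{k+1}^Ts_k/a_k\to0$. So for any given $\nu<1$ and $\beta$ close to $1$, condition (4) and the Wolfe conditions hold at every step, while convergence is only linear.

Consequently the Q-superlinear convergence asserted in [1, Theorem 3.2] cannot hold on all of (4), and the accuracy hypothesis in Theorem 3.3(ii) cannot simply be dropped. That negative parameters must be restricted for Q-superlinear convergence was already pointed out in [9].
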